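# UNIFORM BERNSTEIN–VON MISES THEOREMS FOR REGRESSION WITH LÉVY RANDOM FIELD PRIORS

Claude

*Autonomous unpublished manuscript*

We prove Bernstein–von Mises theorems for kernel expansions driven by a Lévy random measure, in Gaussian regression with known variance and in Poisson regression with log link. The dictionary must satisfy a polynomial mass condition and, for Poisson data, be relatively compact with dense span. Suppose that the prior charges bounded functions and that its Lévy measure dominates a symmetric Gamma Lévy measure, by a factor tending to infinity at small jumps. Then the joint posterior of all kernel averages of the mean function is asymptotically Gaussian, uniformly over data of bounded mean square. For symmetric stable fields in the Gaussian model the convergence is uniform over all data. Credible intervals for these averages are therefore honest, with no smoothness assumption on the truth. In the Gaussian model, for dictionaries of infinite rank, the condition on small jumps is sharp among homogeneous symmetric self-decomposable fields. In particular, under the symmetric Gamma field the worst-case coverage is zero.

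*AMS subject classifications:* Primary 62G20, 62G15; secondary 60E07.

*Keywords and phrases:* Bernstein–von Mises theorem; credible sets; Lévy random fields; nonparametric regression.

## 1. Introduction.

A Lévy adaptive regression kernel (LARK) prior represents an unknown function as $\theta(x)=\int K(x,\omega)\mathcal L(d\omega)$, where $\mathcal L$ is a Lévy random measure [Wolpert and Ickstadt 1998, Wolpert *et al.* 2011]. Pillai and Wolpert [2008] studied the frequentist validity of such priors in Gaussian and Poisson regression. They allowed infinitely many kernels with coefficients that are not summable, and they approached consistency through prior positivity and tests on sieves of Hölder functions. Contraction rates for symmetric Gamma fields were later obtained by Naulet and Barat [2018].

Neither consistency nor a rate tells us whether the error bars of a LARK posterior are right. Nor do they say what is gained by having infinitely many small jumps. We answer both questions for linear functionals of the mean function. Consider a Lévy measure $k(|u|)|u|^{-1}du\,\mu(d\omega)$ with $k(u)\ge ce^{-u/c}$, and a dictionary whose small balls have polynomially large $\mu$-measure.

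1. If $k(0+)=\infty$, the posterior of the process of kernel averages has the efficient Gaussian limit, uniformly over data of bounded mean square. For Poisson data we also need a relatively compact dictionary with dense span, and a prior that charges bounded functions. For symmetric stable fields and Gaussian errors, the approximation holds for every data vector, at a polynomial rate (Theorem 3.4).

2. Suppose the errors are Gaussian, $k$ is nonincreasing and the dictionary has infinite rank. Then the worst-case asymptotic coverage of credible intervals is the nominal level if $k(0+)=\infty$, and zero if $k(0+)<\infty$ (Theorem 3.6). The two standard infinite LARK priors, symmetric stable and symmetric Gamma, lie on opposite sides of this threshold.

3. With Gaussian errors, a stable location–scale mixture of Gaussian kernels on $[0,1]^q$ satisfies the Bernstein–von Mises theorem in $H^{-s}$ for every $s>q/2$, uniformly over all designs and data. This requires a polynomial lower bound on the intensity of locations and scales (Theorem 4.2).

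Bernstein–von Mises theorems in weak norms are due to Castillo and Nickl [2013, 2014], and Ray [2017] proved adaptive versions. These works mainly treat priors built on a fixed basis, and they assume a smooth truth. The general theory for functionals [Rivoirard and Rousseau 2012, Castillo and Rousseau 2015] needs posterior contraction, a change of measure for the prior and a no-bias condition. The last of these can fail for adaptive priors, and Ročková [2019] verifies it for regression trees under self-similarity. Franssen *et al.* [2024] treat semiparametric mixtures whose least favorable submodels have a special structure. For Lévy process priors, limit shapes are known in survival analysis [Kim and Lee 2004] and in support boundary recovery [Reiß and Schmidt-Hieber 2020]. We know of no earlier Bernstein–von Mises theorem for general LARK regression. Our results need no contraction rate, no-bias condition or self-similarity.

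The proof uses infinite divisibility to split off a compound Poisson factor with Laplace jumps. Integration by parts in the jump sizes controls the score at the locations of these jumps, however many there are. If the score were irregular elsewhere, inserting one more jump there would produce an improbable configuration. So the score is regular on the whole dictionary, and Stein's method identifies its law.

The bounded influence of Laplace priors is classical [Pericchi and Smith 1992], and Ročková [2019] exploits it for a fixed partition. Stein's method has been applied to semiparametric Bernstein–von Mises theorems by Rosa [2026]. Our contribution to the method is the passage from the random jump locations to the whole dictionary, uniformly in the data.

Section 2 describes the model and two posterior identities. Section 3 proves the main theorems, and Section 4 applies them. Two proofs are given in the Appendix.

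## 2. Kernel Model.

### 2.1. *Regression models.*

Let $x_1,\dots,x_n$ be arbitrary points of a set $\mathcal X$. We identify a function with its values at these points, and put $\langle f,g\rangle_n=n^{-1}\sum_i f(x_i)g(x_i)$, $\|f\|_n^2=\langle f,f\rangle_n$ and $\bar f=\langle f,1\rangle_n$. The log likelihood of the data $Y$ is
$$\ell(\theta)=\sum_{i=1}^n\{Y_i\theta(x_i)-b(\theta(x_i))\},$$
and the mean function is $\lambda=b'(\theta)$. We consider two models, with the following notation.

| Model | $b(t)$ | $\Vert f\Vert$ | $\Lambda$ | $\Lambda'$ |
|---|---|---|---|---|
| Gaussian | $t^2/2$ | $\Vert f\Vert_n$ | $1$ | $\Vert Y-\theta\Vert_n$ |
| Poisson | $e^t$ | $\max_i\lvert f(x_i)\rvert$ | $1+\bar\lambda$ | $\bar Y+\bar\lambda$ |

In the Poisson model the $Y_i$ are nonnegative integers. Pillai and Wolpert [2008] use the identity link. We use the log link, under which a signed field needs no positivity constraint.

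The score and the observed information at $\theta$ are
$$Z(f)=\sqrt n\,\langle Y-\lambda,f\rangle_n,\qquad I(f,g)=\langle b''(\theta)f,g\rangle_n .$$
They satisfy
$$|Z(f)|\le\sqrt n\,\Lambda'\|f\|,\qquad |I(f,g)|\le\Lambda\|f\|\|g\|.\tag{2.1}$$
Along the path $v\mapsto\theta+vf/\sqrt n$, the derivative of $\ell$ is $Z(f)$ and that of $Z(g)$ is $-I(f,g)$. If $\|f\|\le1$ and $0\le v\le1$, then $\Lambda$ grows by a factor of at most $e$. Hence, for $\|f\|\le1$,
$$\ell(\theta+f/\sqrt n)-\ell(\theta)\ge Z(f)-2\Lambda\|f\|^2,\qquad |Z_{\theta+f/\sqrt n}(g)-Z_\theta(g)|\le3\Lambda\|f\|\|g\|.\tag{2.2}$$

### 2.2. *Lévy random fields.*

Let $\Omega$ be a Polish space, let $K_\omega=K(\cdot,\omega)$ be a measurable kernel, and let $\mathcal L$ be a Lévy random measure with Lévy measure $\nu(du\,d\omega)$, compensated if necessary. The prior $\Pi$ is the law of
$$\theta=\theta^{\circ}+\int_\Omega K_\omega\,\mathcal L(d\omega).\tag{2.3}$$
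The integral is assumed to exist at each $x_i$. The term $\theta^\circ$ is any random function independent of $\mathcal L$, so $\Omega$ may be only a part of the dictionary actually used.

Fix a probability measure $\mu$ on $\Omega$ and an *activity function* $a:(0,\infty)\to[0,\infty)$ such that
$$\nu(du\,d\omega)\ \ge\ a(t)\,te^{-t|u|}du\,\mu(d\omega)\qquad\text{for every }t>0.\tag{2.4}$$
Let $B(\omega,\delta)$ be the closed ball for the semimetric $d(\omega,\omega')=\|K_\omega-K_{\omega'}\|$. All of these objects may depend on $n$. The constants $c\in(0,1)$ and $D,R\ge1$ below may not.

**Condition D:** For all $\omega\in\Omega$ and $\delta\in(0,1]$, we have $\|K_\omega\|\le1$ and $\mu(B(\omega,\delta))\ge c\delta^D$.

Under this condition a set with pairwise distances greater than $\delta$ has at most $c^{-1}(2/\delta)^D$ points. We call a maximal such set a $\delta$-net. Condition D will be combined with one of the following.

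**Condition E:** $a(t)\ge c$ for $1/c\le t\le\sqrt n$; moreover $\Pi(\|\theta\|\le R)\ge e^{-Rn}$ and $\|Y\|_n\le R$.

**Condition S:** The model is Gaussian, and for some $\alpha\in(0,2)$ we have $a(t)\ge ct^\alpha$ for all $t>0$.

Condition S puts no restriction on the data. We write $C$ for constants depending only on $c,D,R$, and $C_p$ if they also depend on $p$. The symbols $\mathbb P$ and $\mathbb E$ refer to the posterior, with $Y$ held fixed. The sampling distribution is $P_{\theta_0}$.

EXAMPLE 2.1. Let $\Omega$ be a compact box and $\mu$ the uniform distribution. If $|K|\le1$ and $K$ is Hölder in $\omega$, of any positive order and uniformly in $x$, then Condition D holds in both models for every design. In the Gaussian model with $x_i=i/n$, it also holds with $D=2$ for the kernel $1\{\omega\le x\}$ on $\Omega=(0,1]$. That kernel gives Lévy process priors.

EXAMPLE 2.2. Let
$$\nu(du\,d\omega)=\frac{k(|u|)}{|u|}\,du\,\mu(d\omega),\qquad k(u)\ge c_1e^{-u/c_1},\qquad \iint(1\wedge u^2)\,d\nu<\infty,\tag{2.5}$$
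with $c_1>0$. We may take $a(t)=\inf_{y>0}k(y/t)e^y/y$. For $t\ge2/c_1$ the expression inside the infimum is at least $c_1e^{y/2}/y$, so $a(t)\ge c_1$. If $k(u)\to\infty$ as $u\downarrow0$, then treating bounded and large $y$ separately shows that $a(t)\to\infty$.

The symmetric Gamma field has $k(u)=\gamma e^{-\eta u}$. The symmetric $\alpha$-stable field has $k(u)=\gamma u^{-\alpha}$, and its $a(t)$ is a constant multiple of $t^\alpha$.

REMARK 2.3. The prior bound in Condition E holds for any fixed prior whose paths are bounded with positive probability. It also holds if $\theta^\circ=0$, $\nu$ is symmetric in $u$, $\iint(1\wedge u^2)d\nu$ is bounded, and the $K_\omega$ are bounded in a Hilbert norm that dominates $\|\cdot\|$. Indeed, jumps with $|u|>1$ are then absent with probability bounded below, and the independent remainder has bounded second moment.

LEMMA 2.4. *Under Condition E, $\mathbb E\Lambda^p\le C_p$ for all $p\ge1$, and $\mathbb E\Lambda'^2\le C$.*

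*Proof.* See the Appendix. ∎

### 2.3. *Laplace components.*

Fix $\kappa\in(0,1]$ and a Borel set $U\subset\Omega$, and put $a=a(\kappa\sqrt n)$. By (2.4) and the superposition of Poisson processes, the prior can be represented as
$$\theta=\theta'+n^{-1/2}\sum_{j=1}^Jv_jK_{\omega_j}.\tag{2.6}$$
Here the *atoms* $(v_j,\omega_j)$, listed in random order, form a Poisson process independent of $\theta'$, with finite intensity
$$\nu_1(dv\,d\omega)=a\kappa e^{-\kappa|v|}dv\,1_U(\omega)\mu(d\omega).$$
We call this the *$(\kappa,U)$-component*.

We extend $\mathbb P$ to $\theta'$ and the atoms by giving it density proportional to $e^{\ell(\theta)}$ with respect to their prior law. The marginal of $\theta$ is then the posterior, for every choice of $(\kappa,U)$. Different statements about $\theta$ can therefore be proved with different components. We write $Z_\omega=Z(K_\omega)$.

LEMMA 2.5. *Let $S$ be a set of atom labels chosen as a function of $J$ and the locations. Let $\mathbb E_S$ be the posterior expectation given everything except $(v_j)_{j\in S}$. Put $z=(Z_{\omega_j})_{j\in S}$ and $I=(I(K_{\omega_j},K_{\omega_l}))_{j,l\in S}$. If $V:\mathbb R^S\to\mathbb R^S$ is continuously differentiable, and $V$ and $\nabla V$ grow at most polynomially, then*
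$$\big|\mathbb E_S\big[z\cdot V(z)-\operatorname{tr}(I\,\nabla V(z))\big]\big|\le\kappa\,\mathbb E_S|V(z)|_1 .$$

*Proof.* The conditional density of $(v_j)_{j\in S}$ is proportional to $\exp(\ell-\kappa\sum_{j\in S}|v_j|)$. Its logarithmic derivative in $v_j$ is $z_j-\kappa\operatorname{sgn}v_j$, and $\partial z_l/\partial v_j=-I_{lj}$. Integrate $V_j(z)$ by parts in $v_j$ and sum over $j$. In both models, $e^\ell$ times any polynomial in the $\lambda(x_i)$ is bounded in $\theta$. So all terms are integrable and the boundary terms vanish. ∎

LEMMA 2.6. *Assume Condition D, and let $i\in\{1,2\}$. Suppose a measurable rule marks some ordered $i$-tuples of distinct atoms, and let $N$ be the number of marked tuples. Let $s\in[0,1/(2\Lambda)]$ and $A\subset U^i$ depend measurably on the configuration. Suppose that inserting $i$ atoms, with locations in $A$ and sizes $|v|\le s$, always makes the inserted tuple marked in the new configuration. Then*
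$$(a\kappa)^i\,\mathbb E\big[s^i\mu^{\otimes i}(A)\big]\le C\,\mathbb EN .$$
*Any insertion of at most two atoms with sizes $|v|\le s$ changes each $Z_\omega$ by at most $6\Lambda s$.*

*Proof.* The insertion adds $f/\sqrt n$ to $\theta$, where $\|f\|\le2s\le1/\Lambda$. The last claim thus follows from (2.2). By the multivariate Mecke equation [Last and Penrose 2018, Theorem 4.4], applied under the prior,
$$\mathbb EN=\mathbb E\int 1\{\text{the inserted tuple is marked}\}\;e^{\ell(\theta+f/\sqrt n)-\ell(\theta)}\,d\nu_1^{\otimes i}.$$
Restrict the locations to $A$. Restrict each size $v$ to whichever of $[0,s]$ and $[-s,0]$ makes $vZ_\omega\ge0$. Then $Z(f)\ge0$, so the likelihood ratio is at least $e^{-2}$ by (2.2). Each size integral contributes at least $a\kappa s/e$. ∎

## 3. Posterior normality.

Throughout Lemmas 3.1 and 3.2 and Theorem 3.3, we assume Condition D and either Condition E or Condition S. For a given component let
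$$O=\max_{j,l\le J}|Z_{\omega_j}-Z_{\omega_l}|,$$
with $O=0$ if $J\le1$. The following bound does not depend on the number of atoms.

LEMMA 3.1. *If $U$ has diameter at most $\delta\le1$, then for every integer $p\ge2$ the $(\kappa,U)$-component satisfies*
$$\mathbb EO^p\le C_p\{\kappa+\delta\log(e/\delta)\}^p .$$

*Proof.* See the Appendix. ∎

We next pass from the atoms to most points of $U$. Put $r_*=(c\sqrt n)^{-1/2}$ under Condition E, and $r_*=0$ under Condition S. In both cases $a(r^2\sqrt n)\ge cr^4$ for all positive $r\in[r_*,1]$.

LEMMA 3.2. *Let $0<r\le1/24$ and $r\ge r_*$, and let $U$ have diameter at most $6r^4$. Set*
$$T=\mu^{\otimes2}\{(\omega,\omega')\in U^2:|Z_\omega-Z_{\omega'}|>7r\}.$$
*Then $\mathbb P(T>r^p)\le C_pr^p$ for every $p\ge1$.*

*Proof.* Use the $(r^2,U)$-component, and let $\mathcal G=\{O\le r,\ \Lambda\le1/r\}$. Lemmas 2.4 and 3.1 and Markov's inequality give
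$$\mathbb P(O>r)\le\mathbb P(\mathcal G^c)\le C_pr^p\qquad\text{for every }p.\tag{3.1}$$
We apply Lemma 2.6 with $s=r^3$ on $\mathcal G$, and with $s=0$ and $A=\emptyset$ off $\mathcal G$. On $\mathcal G$ we have $a\kappa s\ge cr^9$, and an insertion moves each $Z_\omega$ by at most $6r^2\le r/4$.

*The case $J\ge1$.* Mark an atom if three things hold: there are at least two atoms; its $Z$-value is more than $2r$ from that of every other atom; and the $Z$-values of the other atoms are within $2r$ of each other. With three or more atoms, at most one can be marked. Hence $N\le2\cdot1\{O>r\}$.

On $\mathcal G\cap\{J\ge1\}$ let $A$ be the set of $\omega\in U$ such that $|Z_\omega-Z_{\omega_j}|>3r$ for all $j$. Elsewhere let $A$ be empty. An atom inserted in $A$ is marked. Since $O\le r$, every pair counted by $T$ has a member in $A$, so $T\le2\mu(A)$. Therefore
$$\mathbb E[T;\mathcal G,J\ge1]\le Cr^{-9}\,\mathbb P(O>r).$$

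*The case $J=0$.* Mark an ordered pair of atoms if $J=2$ and $O>r$. Again $N\le2\cdot1\{O>r\}$. On $\mathcal G\cap\{J=0\}$ let $A$ be the set of pairs counted by $T$, and elsewhere let it be empty. Lemma 2.6 with $i=2$ gives
$$\mathbb E[T;\mathcal G,J=0]\le Cr^{-18}\,\mathbb P(O>r).$$

Since (3.1) holds for every exponent, Markov's inequality finishes the proof. ∎

Write $W_Z(\delta)=\sup\{|Z_\omega-Z_{\omega'}|:d(\omega,\omega')\le\delta\}$ and $\|Z\|_\Omega=\sup_\omega|Z_\omega|$.

THEOREM 3.3. *(a) For all $r\in(0,1]$ with $r\ge r_*$, we have $\mathbb P(W_Z(r^4)>Cr)\le Cr$.*

*(b) For every $\eta>0$ there is an $M$, depending only on $\eta,c,D,R$, such that $\mathbb P(\|Z\|_\Omega>M)\le\eta$.*

*Proof.* (a) We may assume that $r$ is below a small constant. Under Condition E, (2.1) gives
$$W_Z(64r_*^4)\le Cr_*^2\Lambda'.\tag{3.2}$$
By Lemma 2.4, the right side exceeds $r$ with probability at most $Cr$. This settles the case $r<2r_*$.

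Otherwise put $r_l=2^{-l}r$ and $\delta_l=r_l^4$. Let $L\ge1$ be the last index with $r_L\ge r_*$, so that $L=\infty$ under Condition S. For each finite $l\le L$ fix a $\delta_l$-net. Let $U_l(\omega)$ be the ball of radius $3\delta_l$ about a net point within $\delta_l$ of $\omega$. Since $\delta_{l+1}=\delta_l/16$,
$$U_{l+1}(\omega')\subset U_l(\omega)\qquad\text{whenever }d(\omega,\omega')\le\delta_l.\tag{3.3}$$

Apply Lemma 3.2 with $p=8D+1$ to all these balls. Outside an event of probability at most $C\sum_lr_l^{-4D}r_l^{8D+1}\le Cr$, every ball of level $l$ has
$$T\le r_l^{8D+1}<\tfrac14c^2\delta_l^D\delta_{l+1}^D.\tag{3.4}$$

Let $m_l(\omega)$ be a $\mu$-median of $Z$ on $U_l(\omega)$. In the situation of (3.3), consider the set
$$\big(U_l(\omega)\cap\{Z\ge m_l(\omega)\}\big)\times\big(U_{l+1}(\omega')\cap\{Z\le m_{l+1}(\omega')\}\big).$$
It lies in $U_l(\omega)^2$, and its measure is at least the right side of (3.4). So it contains a pair that is not counted by $T$. The same holds with the inequalities reversed. Hence $|m_l(\omega)-m_{l+1}(\omega')|\le7r_l$.

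If $d(\omega,\omega')\le r^4$, it follows that $m_l(\omega)$ and $m_l(\omega')$ are both within $14r$ of $m_0(\omega)$, for every finite $l$ with $1\le l\le L$. Also $|Z_\omega-m_l(\omega)|\le W_Z(4\delta_l)$. Under Condition S this tends to zero as $l\to\infty$, by (2.1). Under Condition E we take $l=L$ and use (3.2).

(b) Under Condition E, bounded values of $n$ are covered by (2.1) and Lemma 2.4. So we may assume that $n$ is large, and then $a(\sqrt n)\ge c$ under either condition.

Let $U$ be a ball of radius $r^4/2$, and use the $(1,U)$-component. Lemma 2.5 with $S=\{1\}$ and $V(z)=z$ gives $\mathbb E[Z_{\omega_1}^2;J\ge1]\le C$.

Let $M\ge6$. Mark an atom if it is the only one and its $Z$-value exceeds $M-3$ in absolute value. Take $s=1/(2\Lambda)$, and take $A=U$ on the event $\{J=0,\ \inf_U|Z|>M\}$ and $A=\emptyset$ elsewhere. Lemma 2.6 gives
$$\mathbb E\big[\Lambda^{-1};J=0,\ \inf\nolimits_U|Z|>M\big]\le C\mu(U)^{-1}M^{-2}.$$
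By the Cauchy–Schwarz inequality and $\mathbb E\Lambda\le C$, the two bounds yield $\mathbb P(\inf_U|Z|>M)\le C\mu(U)^{-1/2}/M$.

Cover $\Omega$ by $Cr^{-4D}$ such balls and use (a). This gives
$$\mathbb P(\|Z\|_\Omega>M+Cr)\le Cr+Cr^{-6D}/M .$$
Choose first $r$ and then $M$. ∎

By part (b), even the symmetric Gamma posterior keeps every kernel average of $\lambda$ within $O(n^{-1/2})$ of the corresponding average of the data. The Gaussian shape requires more small jumps.

Let $\xi_i$ be independent standard normal variables, and set
$$G_\omega=n^{-1/2}\sum_{i=1}^n\sigma_i\xi_iK(x_i,\omega),$$
where $\sigma_i^2=1$ in the Gaussian model and $\sigma_i^2=Y_i$ in the Poisson model. Define the bounded Lipschitz distance
$$\Delta_n(Y)=\sup_H|\mathbb EH(Z)-EH(G)|,$$
where $H$ ranges over the maps $\ell^\infty(\Omega)\to[-1,1]$ that are 1-Lipschitz for $\|\cdot\|_\Omega$. Both processes lie in a finite-dimensional subspace, so no measurability problem arises.

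THEOREM 3.4. *Assume Condition D.*

*(a) Under Condition S,*
$$\sup_{Y\in\mathbb R^n}\Delta_n(Y)\le Cn^{-\alpha/(16D+10)}.$$

*(b) Suppose that the priors satisfy Condition E, and that their activity functions satisfy*
$$a_n(\kappa\sqrt n)\to\infty\qquad\text{for every }\kappa\in(0,1].\tag{3.5}$$
*In the Poisson model, suppose also that $\mathcal X$ is a compact metric space and that $\{K_\omega\}$ is a fixed, relatively compact subset of $C(\mathcal X)$ with dense linear span. Then*
$$\sup_{\|Y\|_n\le R}\Delta_n(Y)\to0 .$$

*Proof.* Fix $r\in(0,1]$ with $r\ge r_*$, and use the $(r,\Omega)$-component. Put $\delta=r^4/2$, and let $s_1,\dots,s_m$ be a $\delta$-net, so that $m\le Cr^{-4D}$. The balls $U_l=B(s_l,\delta/2)$ are disjoint. Let $\mathcal E$ be the event that each of them contains an atom.

*Step 1: the atoms are dense.* Mark an atom if it is the only one in $U_l$, so that $N\le1$. Lemma 2.6 with $s=1/(2\Lambda)$ gives
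$$\mathbb E[\Lambda^{-1};U_l\text{ contains no atom}]\le\frac C{r\,a(r\sqrt n)\,\mu(U_l)}.$$
Summing over $l$ and using the Cauchy–Schwarz inequality, we get
$$\mathbb P(\mathcal E^c)\le C\sqrt\tau,\qquad\tau=r^{-8D-1}/a(r\sqrt n).$$

*Step 2: reduction to $m$ coordinates.* On $\mathcal E$ select the first atom in each $U_l$, and call its location $\omega_l$. Let $S$ be the set of selected labels, and let $z=(Z_{\omega_l})_{l\le m}$.

Partition $\Omega$ into $m$ cells, with the $l$th cell inside $B(s_l,\delta)$. Each point of that cell is within $r^4$ of $\omega_l$. For $y\in\mathbb R^m$, let $H_0(y)$ be the value of $H$ at the function that equals $y_l$ on the $l$th cell. By Theorem 3.3(a),
$$\mathbb E\big[|H(Z)-H_0(z)|;\mathcal E\big]\le Cr .$$

For fixed locations let $\Gamma=(G_{\omega_l})_{l\le m}$, with covariance matrix $\Sigma$. The increments of $G$ have variance at most $Rd(\omega,\omega')^2$. Dudley's entropy bound [van der Vaart and Wellner 1996, Corollary 2.2.8] therefore gives
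$$|EH(G)-EH_0(\Gamma)|\le EW_G(r^4)\le Cr .$$

*Step 3: Stein's method.* Convolve $H_0$ with a product of $m$ copies of a fixed smooth density, rescaled to $[-r,r]$. The result $H_1$ satisfies $|H_1-H_0|\le r$, $|\nabla H_1|_1\le1$ and $|\partial_j\partial_lH_1|\le C/r$. Following the generator approach of Barbour [1990] and Götze [1991], put
$$g(y)=\int_0^\infty E\Big[H_1\big(e^{-t}y+\sqrt{1-e^{-2t}}\,\Gamma\big)-H_1(\Gamma)\Big]dt .$$
Then $|\nabla g|_1\le1$ and $|\partial_j\partial_lg|\le C/r$. Moreover, whether or not $\Sigma$ is singular,
$$y\cdot\nabla g(y)-\operatorname{tr}(\Sigma\nabla^2g(y))=H_1(y)-EH_1(\Gamma).$$
Lemma 2.5 with $V=\nabla g$ now yields
$$|\mathbb E_SH_1(z)-EH_1(\Gamma)|\le r+Cm^2r^{-1}\,\mathbb E_S\max_{j,l}|I_{jl}-\Sigma_{jl}| .$$
Combining the three steps,
$$\Delta_n(Y)\le C\big(r+\sqrt\tau+r^{-8D-1}\rho_n\big).\tag{3.6}$$
In the Gaussian model $I=\Sigma$, and $\rho_n=0$. In the Poisson model
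$$\rho_n=\mathbb E\sup_{\omega,\omega'}|\langle\lambda-Y,K_\omega K_{\omega'}\rangle_n|.$$

*Step 4: conclusion.* For (a) take $r=n^{-\alpha/(16D+10)}$. Then $\tau\le Cr^{-8D-3}n^{-\alpha/2}=Cr^2$, and (3.6) gives the claim.

For (b) keep $r$ fixed, so that $\tau\to0$. In the Poisson model the products $K_\omega K_{\omega'}$ form a relatively compact set. Hence for each $\eta>0$ there is an $M_\eta$ such that every product is uniformly within $\eta$ of a finite combination of kernels whose coefficients have $\ell_1$ norm at most $M_\eta$. Thus
$$\rho_n\le\mathbb E\min\big\{\Lambda',\ \eta\Lambda'+M_\eta n^{-1/2}\|Z\|_\Omega\big\}.$$
By Lemma 2.4 and Theorem 3.3(b), $\rho_n\to0$ uniformly over $\|Y\|_n\le R$. Let $n\to\infty$ and then $r\to0$ in (3.6). ∎

Fix $\beta\in(0,1)$. Let $\mathcal I_n(\psi)$ be the closed interval between the posterior $\beta/2$ and $1-\beta/2$ quantiles of $\langle\lambda,\psi\rangle_n$, and write $\lambda_0=b'(\theta_0)$.

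COROLLARY 3.5. *In case (a) of Theorem 3.4 let $\theta_0$ be unrestricted, and in case (b) let $\|\lambda_0\|\le R$. The following limits hold uniformly over such $\theta_0$.*

*(i) Let $\psi=\int K_\omega\,m(d\omega)$ for a signed measure with $|m|(\Omega)\le1/c$, and suppose that $n\operatorname{Var}_{\theta_0}\langle Y,\psi\rangle_n\ge c$. Then*
$$P_{\theta_0}\{\langle\lambda_0,\psi\rangle_n\in\mathcal I_n(\psi)\}\to1-\beta .$$

*(ii) In the Gaussian model, suppose that $\sup_\omega\|K_\omega\|_n\ge c$. Let $q_n$ be the posterior $1-\beta$ quantile of $\|Z\|_\Omega$. Then the credible band $\{\theta:\sqrt n\sup_\omega|\langle Y-\theta,K_\omega\rangle_n|\le q_n\}$ contains $\theta_0$ with probability tending to $1-\beta$.*

*Proof.* The constant $R$ in Condition E can be enlarged. So in case (b), by Chebyshev's inequality, the data are covered by Theorem 3.4 with probability tending uniformly to one.

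(i) The variable $Z(\psi)=\int Z_\omega\,m(d\omega)$ is a Lipschitz function of $Z$. Hence $\mathcal I_n(\psi)$ has endpoints
$$\langle Y,\psi\rangle_n\pm n^{-1/2}\big(z_{\beta/2}\|\sigma\psi\|_n+o_P(1)\big),$$
where $z_{\beta/2}$ is the upper normal quantile. By Chebyshev's inequality, $\|\sigma\psi\|_n^2-n\operatorname{Var}_{\theta_0}\langle Y,\psi\rangle_n\to0$ in probability. Lyapunov's central limit theorem gives the claim along any sequence of admissible $\theta_0$, and hence uniformly.

(ii) Under $P_{\theta_0}$ the process $\sqrt n\langle Y-\theta_0,K_\omega\rangle_n$ has exactly the law of $G$. It is therefore enough to show that the distribution functions $F_n$ of $\|G\|_\Omega$ are uniformly equicontinuous.

The lower bound on the variance gives $F_n(x)\le Cx$. Dudley's bound and the inequality of Šidák [1967], applied to a finite net and the small increments, give $\inf_nF_n(x)>0$ for every $x>0$. Finally $\log F_n$ is concave [Prékopa 1973]. So on $[x,\infty)$ the slope of $F_n$ is at most $(2/x)\log(1/F_n(x/2))$. ∎

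We now show that the condition on small jumps cannot be weakened. In (2.5), a nonincreasing $k$ corresponds to a self-decomposable field [Sato 1999, Section 15]. This class contains the symmetric Gamma, stable and tempered stable fields.

THEOREM 3.6. *Consider the Gaussian model with $\theta^\circ=0$, a fixed kernel satisfying Condition D, and a fixed Lévy measure (2.5) with $k$ nonincreasing. Suppose that $\langle K_\omega,K_{\omega'}\rangle_n$ converges pointwise to a kernel of infinite rank. Let $\Psi$ be the set of finite linear combinations $\psi$ of the $K_\omega$ with $\lim\|\psi\|_n>0$. Then*
$$\inf_{\psi\in\Psi}\ \liminf_{n\to\infty}\ \inf_{\|\theta_0\|_n\le1}P_{\theta_0}\{\langle\theta_0,\psi\rangle_n\in\mathcal I_n(\psi)\}=\begin{cases}1-\beta,&k(0+)=\infty,\\[2pt]0,&k(0+)<\infty.\end{cases}$$

*Proof.* The first case follows from Example 2.2, Remark 2.3 and Corollary 3.5.

Suppose that $k_0=k(0+)<\infty$. We use the Euclidean norm $|\cdot|$ and the dot product on $\mathbb R^n$. For $s>1$ the field $s\mathcal L$ has Lévy density $k(|u|/s)/|u|$. This dominates $k(|u|)/|u|$, and by Frullani's integral the difference has total mass $2k_0\log s$. So $s\theta$ has the law of $\theta$ plus an independent compound Poisson sum, which is empty with probability $s^{-2k_0}$. For every $y$ it follows that
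$$\int e^{sy\cdot\theta-s^2|\theta|^2/2}\,d\Pi\ \ge\ s^{-2k_0}\int e^{y\cdot\theta-|\theta|^2/2}\,d\Pi .$$
The two sides agree at $s=1$. Comparing their right derivatives there gives
$$\mathbb E|\theta|^2-Y\cdot\hat\theta\le2k_0,\qquad\hat\theta=\mathbb E\theta.\tag{3.7}$$

In particular $\mathbb E|\theta|^2\le4k_0+|Y|^2$, which justifies Gaussian integration by parts under $P_0$. The Jacobian of $Y\mapsto\hat\theta$ is the posterior covariance matrix. So for every unit vector $f$,
$$E_0\operatorname{Var}(\theta\cdot f\mid Y)=E_0[(Y\cdot f)(\hat\theta\cdot f)].\tag{3.8}$$
Sum (3.8) over an orthonormal basis and substitute in the expectation of (3.7). The variance terms cancel, and we obtain the dimension-free bound
$$E_0|\hat\theta|^2\le2k_0.\tag{3.9}$$

Given $M$, choose $\psi_1,\dots,\psi_M\in\Psi$ that are orthonormal in the limit. The unit vectors $\psi_l/(\sqrt n\|\psi_l\|_n)$ have a Gram matrix tending to the identity. By (3.9) there is one index $l$ such that, for infinitely many $n$, the corresponding unit vector $f$ satisfies
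$$E_0(\hat\theta\cdot f)^2\le\eta^2,\qquad\eta^2=3k_0/M.$$
Then (3.8) gives $E_0\mathbb E(\theta\cdot f)^2\le\eta+\eta^2$.

Take $\theta_0=f$, so that $\|\theta_0\|_n=n^{-1/2}$. The interval $\mathcal I_n(\psi_l)$ can cover $\langle\theta_0,\psi_l\rangle_n$ only if the data lie in the set
$$\mathcal A=\{Y:\mathbb P(\theta\cdot f\ge1)\ge\beta/2\}.$$
Markov's inequality gives $P_0(\mathcal A)\le2(\eta+\eta^2)/\beta$. Since $E_0(dP_f/dP_0)^2=e$, we conclude that
$$P_f(\mathcal A)\le\{2e(\eta+\eta^2)/\beta\}^{1/2}.$$
Now let $M\to\infty$. ∎

REMARK 3.7. The bounds in Theorem 3.4 depend on the prior only through the constants and the activity function. For a given dictionary they therefore persist under any hyperprior, or any data-driven choice, over priors that share these lower bounds.

REMARK 3.8. The theorems concern linear functionals and weak norms, and do not assert contraction in $L_1$. One-sided Lévy measures and unknown error variance are not covered. The converse is proved only for Gaussian errors.

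## 4. Examples.

In this section $\mathcal X=[0,1]^q$, and $g_\omega(x)=\exp\{-|x-\chi|^2/(2h^2)\}$ is the Gaussian kernel with parameter $\omega=(\chi,h)$.

### 4.1. Poisson Regression.

THEOREM 4.1. *Let $\mu$ be uniform on $\Omega=\mathcal X\times[h_0,h_1]$, where $0<h_0<h_1$. Let $\log\lambda=\int g_\omega\,\mathcal L(d\omega)$, where $\nu$ is given by (2.5) and $k(0+)=\infty$. Then Theorem 3.4(b) and Corollary 3.5(i) apply to the Poisson model, for every sequence of designs.*

*Proof.* Examples 2.1 and 2.2 give Condition D, the bound on $a$ and (3.5). The kernels are bounded in $H^q(\mathbb R^q)$, whose norm dominates a multiple of the uniform norm. So Remark 2.3 gives the prior bound.

The kernels form a compact subset of $C(\mathcal X)$. If a signed measure on $\mathcal X$ annihilates them, then its convolution with a Gaussian is analytic and vanishes on an open set. The measure is therefore zero, and the span is dense. ∎

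The true intensity need only be bounded. It may be discontinuous and arbitrarily close to zero, as long as the variance in Corollary 3.5(i) does not degenerate.

### 4.2. Regression with Gaussian Errors.

If all bandwidths are allowed, the kernel averages control a whole Sobolev ball. Let $\Omega=\mathbb R^q\times(0,1]$ and $\varsigma(\omega)=h/(1+|\chi|)$. Let $\theta=\int g_\omega\,\mathcal L(d\omega)$ with
$$\nu(du\,d\omega)=|u|^{-1-\alpha}du\,\pi(\omega)d\omega,\qquad0<\alpha<2,$$
where $\pi$ is integrable and $\pi\ge c_1\varsigma^{\,c_2}$ for some $c_1,c_2>0$.

THEOREM 4.2. *Let $s>q/2$, and let $\mathcal B$ be the unit ball of $H^s(\mathbb R^q)$. There are constants $C,\gamma>0$ such that the following holds in the Gaussian model, for every $n$, every design in $\mathcal X$ and every $Y\in\mathbb R^n$. The posterior law of $(\sqrt n\langle Y-\theta,\psi\rangle_n)_{\psi\in\mathcal B}$ is within bounded Lipschitz distance $Cn^{-\gamma}$, in $\ell^\infty(\mathcal B)$, of the centered Gaussian law with covariance $\langle\psi,\psi'\rangle_n$.*

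*Proof.* Constants here may depend on $s,q,\alpha,\pi$, but not on the design. Fix $0<\eta<\min(1,s-q/2)$, and renormalize the dictionary by
$$K_\omega=g_\omega/N_\omega,\qquad N_\omega=h^{-\eta}(h^{q/2}+\|g_\omega\|_n).$$
In terms of $K$, the same prior has Lévy density $|u|^{-1-\alpha}N_\omega^\alpha\pi(\omega)$, and $N_\omega^\alpha\ge h^q$. So Condition S holds with $\mu(d\omega)$ proportional to $h^q\pi(\omega)d\omega$.

We check Condition D. We have $\|K_\omega\|_n\le h^\eta$, and the Gaussian tails give $\|K_\omega\|_n\le C/(1+|\chi|)$. Hence $\|K_\omega\|_n\le C\varsigma(\omega)^{\eta/2}$. Also $|\nabla_\omega g_\omega(x)|\le C/h$, so $\omega\mapsto K_\omega$ is Lipschitz on $\{h\ge h_0\}$ with constant $Ch_0^{-1-q/2}$.

Given $\delta$, let $\varsigma_0$ be a small multiple of $\delta^{2/\eta}$. If $\varsigma(\omega)\le\varsigma_0$, then $B(\omega,\delta)$ contains $\{|\chi|\le1,\ h\le\varsigma_0\}$. Otherwise it contains a Euclidean half-ball about $\omega$ whose radius is a small multiple of $\delta\varsigma_0^{1+q/2}$, and on which $\varsigma\ge\varsigma_0/4$. In both cases its measure is at least a constant times a fixed power of $\delta$.

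By Theorem 3.4(a), it remains to write each $\psi\in\mathcal B$, on $\mathcal X$, as $\int K_\omega\,m(d\omega)$ with $|m|(\Omega)\le C$. After multiplying by a fixed smooth cutoff, we may assume that $\psi$ is supported in a fixed compact set.

Let $\psi=\sum_{j\ge0}\psi_j$ be a smooth Littlewood–Paley decomposition. It converges uniformly because $s>q/2$. Put $h=2^{-j}$. Dividing the Fourier transform of $\psi_j$ by that of the Gaussian gives
$$\psi_j=\int g_{(\chi,h)}\,h^{-q}m_j(\chi)\,d\chi,\qquad m_j=\psi*\{h^{-q}\phi(\cdot/h)\},$$
where $\phi$ is one of two fixed Schwartz functions, and $\|m_j\|_{L_2}\le Ch^s$. We also have $\|m_j\|_{L_1}\le Ch^s$. This follows from the Cauchy–Schwarz inequality near the support of $\psi$, and from the rapid decay of $\phi$ away from it. Finally, $\int\|g_{(\chi,h)}\|_n^2\,d\chi=Ch^q$ for every design. Therefore
$$\int h^{-q}|m_j(\chi)|N_{(\chi,h)}\,d\chi\le Ch^{-q/2-\eta}\big(\|m_j\|_{L_1}+\|m_j\|_{L_2}\big)\le Ch^{s-q/2-\eta},$$
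which is summable over $j$. ∎

The range $s>q/2$ is the largest possible, since white noise does not belong to $H^{-q/2}$. It is the range of Castillo and Nickl [2013], here with no assumption on the regression function.

REMARK 4.3. Theorem 3.4(a) does not extend to the Gaussian endpoint $\alpha=2$. Let $\mathcal L$ be Gaussian white noise with control measure $\mu$, and let $\mathcal C_n$ be the prior covariance operator for $\langle\cdot,\cdot\rangle_n$. Then $\mathbb EZ_\omega=\sqrt n\langle(1+n\mathcal C_n)^{-1}Y,K_\omega\rangle_n$. If $Y$ is an eigenvector of $n\mathcal C_n$ with eigenvalue $t$, then
$$\int(\mathbb EZ_\omega)^2\mu(d\omega)=\|Y\|_n^2\,\frac t{(1+t)^2}.$$
For the Brownian motion prior on the regular design there are eigenvalues $t\to1$, so the bias does not vanish. Every symmetric stable motion with $\alpha<2$ satisfies Theorem 3.4(a) on that design.

### 4.3. Truncation.

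Pillai and Wolpert [2008, Remark 2.8] discuss two finite approximations of the stable Lévy density, proportional to
$$(|u|\vee\epsilon)^{-1-\alpha}\qquad\text{and}\qquad(\epsilon^2+u^2)^{-(1+\alpha)/2}.$$
Theorem 3.4 shows how small an $\epsilon$ is enough for valid inference.

THEOREM 4.4. *Take the Gaussian model with a dictionary satisfying Condition D, or the Poisson model with the dictionary of Theorem 4.1. Let $\theta^\circ=0$, and let $\nu$ be the product of $\mu$ and either density above, with*
$$\epsilon=\epsilon_n=o\big(n^{-1/(2+2\alpha)}\big).$$
*Then the conclusions of Theorem 3.4(b) and Corollary 3.5 hold.*

*Proof.* Treating $|u|\le\epsilon$ and $|u|>\epsilon$ separately shows that (2.4) holds with $a_n(t)$ equal to a constant times $\min\{t^\alpha,\epsilon_n^{-1-\alpha}/t\}$. Since $\epsilon_n^{-1-\alpha}/\sqrt n\to\infty$, this gives both the lower bound in Condition E and (3.5). Remark 2.3 gives the prior bound. ∎

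The prior expected number of kernels has order $\epsilon_n^{-\alpha}$, so it suffices that this number grows faster than $n^{\alpha/(2+2\alpha)}$. For the Cauchy field that rate is $n^{1/4}$.

## 5. Appendix.

**Proof of Lemma 2.4.** In the Gaussian model,
$$\mathbb Ee^{n\Lambda'^2/2}=\Big(\int e^{-n\|Y-\theta\|_n^2/2}\,d\Pi\Big)^{-1}\le e^{(R+2R^2)n},$$
and Jensen's inequality gives $\mathbb E\Lambda'^2\le C$.

In the Poisson model $\ell\ge-n(R^2+e^R)$ on $\{\|\theta\|\le R\}$, so $\int e^\ell d\Pi\ge e^{-Cn}$. For $y\ge0$ we have $\sup_t(yt-e^t/2)\le2y^2$. Hence $\ell+n\bar\lambda/2\le2R^2n$, and so $\mathbb Ee^{n\bar\lambda/2}\le e^{Cn}$. Jensen's inequality gives $\mathbb Ee^{\bar\lambda/2}\le e^C$. Since $\bar Y\le R$, both claims follow. ∎

**Proof of Lemma 3.1.** Assume that $J\ge1$. Let $S$ contain one label for each distinct vector among the $K_{\omega_j}$, and use the notation of Lemma 2.5. Then $O=\max z-\min z$.

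Suppose that $y,y'$ are probability vectors supported on labels whose locations have diameter at most $\epsilon$. Then $\|\sum_j(y_j-y_j')K_{\omega_j}\|\le\epsilon$, and so by (2.1),
$$(y-y')^\top I\,(y-y')\le\Lambda\epsilon^2.\tag{5.1}$$

We construct a smooth maximum by nesting exponential weights along a chaining tree. A related device is used in online prediction [Cesa-Bianchi and Lugosi 1999]. Put
$$N(\epsilon)=c^{-1}(8/\epsilon)^D,\qquad w(\epsilon)=\sum_{i\ge0}2^{-i}\epsilon\log N(2^{-i}\epsilon)\le C\epsilon\log(e/\epsilon).$$
We claim that for every nonempty $A\subset S$ whose locations have diameter at most $\epsilon\le1$, there is a smooth function $\Phi$ of $z$, determined by the locations, with the following properties.

1. $\nabla\Phi$ is a probability vector supported on $A$, and $\nabla^2\Phi$ is bounded.
2. $\max_{j\in A}z_j\le\Phi(z)\le z\cdot\nabla\Phi(z)+w(\epsilon)$ for all $z$.
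3. $\operatorname{tr}(I\,\nabla^2\Phi(z))\le2\epsilon\Lambda$ for all $z$ and all $\theta$.

For a singleton $A=\{j\}$ take $\Phi(z)=z_j$. Otherwise use an $\epsilon/4$-net to partition $A$ into at most $N(\epsilon)$ nonempty sets of diameter at most $\epsilon/2$. Let $\Phi_l$ be the functions for these sets at scale $\epsilon/2$, and put
$$\Phi=\epsilon\log\sum_le^{\Phi_l/\epsilon}.$$
The recursion terminates, because the finitely many locations are at positive distances from each other.

With the probability weights $p_l=e^{(\Phi_l-\Phi)/\epsilon}$ we have
$$\nabla\Phi=\sum_lp_l\nabla\Phi_l,\qquad\max_l\Phi_l\le\Phi=\sum_lp_l\Phi_l-\epsilon\sum_lp_l\log p_l,$$
$$\nabla^2\Phi=\sum_lp_l\nabla^2\Phi_l+\epsilon^{-1}\sum_lp_l(\nabla\Phi_l-\nabla\Phi)(\nabla\Phi_l-\nabla\Phi)^\top .$$
Property 1 follows by induction. Property 2 follows because the entropy of $(p_l)$ is at most $\log N(\epsilon)$. For property 3, the first sum contributes at most $\epsilon\Lambda$ by induction, and the second at most $\epsilon\Lambda$ by (5.1). This proves the claim.

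Take $A=S$ and $\epsilon=\delta$, and let $F(z)=\Phi(z)+\Phi(-z)$. The gradient of $F$ is a difference of two probability vectors. Hence
$$0\le O\le F\le z\cdot\nabla F+2w(\delta),\qquad|\nabla F|_1\le2,$$
$$\nabla F^\top I\,\nabla F\le\Lambda\delta^2,\qquad\operatorname{tr}(I\,\nabla^2F)\le4\delta\Lambda .$$
Lemma 2.5 with $V=F^{p-1}\nabla F$ gives
$$\mathbb E_SF^p\le\mathbb E_S\big[F^{p-1}\{2\kappa+2w(\delta)+4\delta\Lambda\}\big]+(p-1)\delta^2\,\mathbb E_S[F^{p-2}\Lambda].$$
All these conditional moments are finite, and $\Lambda\ge1$. Young's inequality therefore yields
$$\mathbb E_SF^p\le C_p\{\kappa+w(\delta)+\delta\}^p\,\mathbb E_S\Lambda^p .$$
Take expectations. Under Condition E apply Lemma 2.4, and under Condition S recall that $\Lambda=1$. ∎
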